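# A sharp lower bound for multi-frontal direct solvers on high-degree smooth splines, with a fixed sparsity pattern and a prescribed tolerance

Claude

*Autonomous unpublished manuscript*

**Abstract.** The known operation counts for the multi-frontal solver on $C^{p-1}$ B-splines with $N$ unknowns carry a factor $p^3$. We determine how much of it can be removed by changing the basis, the elimination order and the matrix itself. The problem is scalar diffusion on a uniform mesh of a square or cube. One basis and one sparsity pattern must serve all coefficients between $1$ and $\rho\ge2$, with relative error $\varepsilon$ in the energy. Put $L=\log(\rho/\varepsilon)$ and $\kappa=L\log(1+p/L)$. Suppose that $\varepsilon$ is below and $p$ above absolute thresholds, and that $N$ is large in terms of $p$. Then every such Cholesky factorization takes $\Omega(\kappa^3N^{1.5})$ operations and $\Omega(\kappa^2N\log N)$ memory in 2D, and $\Omega(\kappa^3N^2)$ operations and $\Omega(\kappa^2N^{4/3})$ memory in 3D. A tensor-product basis attains all four bounds.

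## 1. Introduction

The aim of this paper is to find how far the cost of the multi-frontal solver for $C^{p-1}$ B-splines can be lowered without changing the spline space. Collier, Pardo, Paszynski and Calo [1] estimate this cost as $O(p^3N^{1.5})$ floating point operations (FLOPS) and $O(p^2N\log(N/p^2))$ memory in 2D. In 3D they obtain $O(p^3N^2)$ FLOPS and $O(p^2N^{4/3})$ memory. The powers of $p$, known as the cost of continuity [2], arise because a separator is $p$ basis functions thick.

We keep the structured mesh but give the solver much more freedom. It may use any basis, local or not, and any ordering. It may also replace the stiffness matrix by any matrix within relative error $\varepsilon$. The restriction is that the basis, ordering and pattern are chosen once for all diffusion coefficients between $1$ and $\rho\ge2$. Some restriction of this kind is necessary, since a single matrix is diagonal in its eigenbasis. For small $\varepsilon$, large $p$ and large $N$, we prove that the best possible estimates are those of [1] with the thickness $p$ replaced by

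$$\kappa=L\log(1+p/L),\qquad L=\log(\rho/\varepsilon).$$

This quantity increases with $L$ and tends to $p$, which is its value for $\varepsilon=0$. The main result is the lower bound. It shows that, in this model, the cost of continuity is unbounded in $p$ even at a fixed tolerance.

The closest earlier improvement of [1] is refined isogeometric analysis [3]. It gains a factor between $p^2$ and $p^3$ by inserting $C^0$ hyperplanes, which changes the space. Lower bounds over all orderings are classical for a given grid graph [4–6], and B-splines have the smallest supports of any basis [7]. These results do not apply once entries may be dropped in an arbitrary basis, because no particular edge of the graph need then be present.

The logarithm comes from the resemblance of high-degree splines to band-limited functions [8]. For those functions, Landau and Widom [9] showed that logarithmically many modes are concentrated neither inside nor outside an interval. Uniform upper bounds of the same shape as $\kappa$ are proved in [10, 11], and related estimates are obtained by complex analysis in [12]. Lemma 2(b) below is a spline counterpart of these upper bounds and, like [11], uses piecewise polynomial approximation. Our lower bound uses the two-constants inequality and Blaschke interpolation, both standard [13].

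First we define the solver and construct a basis with separators of thickness $O(\kappa)$. Next we prove that no basis has thinner separators at any sufficiently coarse level. Finally we add the levels to obtain the estimates.

## 2. Multi-frontal direct solver algorithm with a tolerance

Let $d\in\{2,3\}$, and divide $\Omega=[0,n]^d$ into unit elements, with $n\ge p$. Let $V$ be the space of tensor-product $C^{p-1}$ splines of degree $p$ that vanish on a given nonempty set of faces. Then $N=\dim V\asymp n^d$. Put

$$a_\sigma(u,v)=\int_\Omega\sigma\,\nabla u\cdot\nabla v,\qquad |u|_1^2=a_1(u,u).$$

**Definition.** A *scheme* with tolerance $0\le\varepsilon\le1/2$ and contrast $\rho\ge2$ is an ordered basis of $V$ and a graph $G$ on that basis, with the following property. For every measurable $\sigma:\Omega\to[1,\rho]$, there is a symmetric matrix $\tilde K_\sigma$ whose off-diagonal nonzeros lie on edges of $G$ and which satisfies

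$$(1-\varepsilon)K_\sigma\preceq\tilde K_\sigma\preceq(1+\varepsilon)K_\sigma. \tag{1}$$

Here $K_\sigma$ is the matrix of $a_\sigma$ in the basis.

Let $\mu_j$ be the number of entries in column $j$ of the symbolic Cholesky factor of $G$. We use the usual counts

$$\text{FLOPS}=\sum_j\mu_j^2,\qquad \text{Memory}=\sum_j\mu_j.$$

As in [1], forming the matrix is not counted.

Throughout, $c$ and $C$ are positive absolute constants that may change from line to line, and $p\ge p_0$ for a large absolute $p_0$. The norm $\|\cdot\|$ is that of $L^2$. We write $\chi_Y$ for the indicator of $Y$, and $\chi_\pm$ for the indicators of the half-lines $\mathbb R_\pm$.

### 2.1. Splines on the infinite mesh

A *cardinal spline* is a square integrable, maximally smooth spline on the whole space, with integer knots and degree $p-1$ or $p$ in each variable. In one variable, with $r$ equal to the degree plus one, these splines are characterized by

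$$\hat s(\xi+2\pi k)=v_k(\xi)\hat s(\xi),\qquad v_k(\xi)=\Big(\frac{\xi}{\xi+2\pi k}\Big)^r,\qquad |\xi|\le\pi,\ k\in\mathbb Z, \tag{2}$$

where $v_0=1$. This follows from the transform $((1-e^{-i\xi})/i\xi)^r$ of the B-spline. In several variables, (2) holds in each variable.

Let $\mathcal Sg$ be the cardinal spline whose transform equals $\hat g$ on $[-\pi,\pi]^d$. Its degree is $p$ unless stated otherwise. Let $s_\eta$ be the part of $s$ with spectrum in $[-\pi-\eta,\pi+\eta]^d$. In one variable, $P$ is the orthogonal projector onto the cardinal splines of either degree.

**Lemma 1.** *Let $0<\eta\le1$.*

*(a) A cardinal spline satisfies $\|s\|_{H^4}\le C\|s\|$ and $\|s-s_\eta\|_{H^4}\le Ce^{-c\eta p}\|s\|$.*

*(b) If $g$ has spectrum in $[-\pi+\eta,\pi-\eta]^d$, then $\|\mathcal Sg-g\|_{H^4}\le Ce^{-c\eta p}\|g\|$.*

*(c) $\|f-Pf\|\le C\|f'\|$ for $f\in H^1(\mathbb R)$.*

*Proof.* For $k\ne0$ we have $|v_k|\le(\pi/|\xi+2\pi k|)^r$. Hence $\sum_k(1+|\xi+2\pi k|^2)^4|v_k|^2\le C$. The terms with $|\xi+2\pi k|>\pi+\eta$ contribute at most $C(1+\eta/\pi)^{-2(r-5)}$. Using this in each variable gives (a), and also $\|\mathcal Sg\|\le C\|g\|$.

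In (b) we have $(\mathcal Sg)_\eta=g$, so (a) applies. For (c), compare $f$ with $\mathcal Sf$ of the appropriate degree and use $\sum_{k\ne0}|v_k|^2\le C\xi^2$. ∎

**Lemma 2.** *Let $I_j=[j,j+1]$.*

*(a) $\|\chi_{I_j}P\chi_{I_l}\|\le Ce^{-c|j-l|/p}$.*

*(b) For each integer $1\le\nu\le p/10$, the operator $\chi_+P\chi_-$ is within $Ce^{-\nu}$ of an operator of rank at most $C\nu\log(1+p/\nu)$.*

*Proof.* By (2), the kernel of $P$ is

$$P(x,y)=\frac1{2\pi}\int_{-\pi}^{\pi}\frac{\Phi_\xi(x)\Phi_\xi(-y)}{D(\xi)}\,d\xi,\qquad \Phi_\xi(x)=\sum_kv_k(\xi)e^{i(\xi+2\pi k)x},\qquad D=\sum_kv_k^2.$$

Cancelling $\xi^{2r}$ shows that the integrand is meromorphic and $2\pi$-periodic in $\xi$. Put $D_*=\sum_k|v_k|^2\ge1$. Parseval's identity gives

$$\|\Phi_\xi\|_{L^2(I_j)}\le e^{-j\operatorname{Im}\xi}D_*(\xi)^{1/2},\qquad \operatorname{Im}\xi\ge0. \tag{3}$$

We next bound $D$ from below. By the symmetry $\xi\mapsto-\bar\xi$, it suffices to consider $\xi=\pi+\tau+it$ with $-\pi\le\tau\le1$ and $0\le t\le3/2$. There $\sum_{k\ne0,-1}|v_k|^2$ tends to zero uniformly as $p\to\infty$. The term $w=v_{-1}^2$ satisfies

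$$|w|=\Big(\frac{(\pi+\tau)^2+t^2}{(\pi-\tau)^2+t^2}\Big)^r,\qquad w(\pi+it_\nu)=e^{2\pi i\nu}\quad\text{for}\quad t_\nu=\pi\tan\frac{\pi\nu}{2r}\asymp\frac\nu p.$$

Also $|(\log w)'|\le Cp$ for $|\tau|\le1$. So, for a small constant $c_0$, the value of $w$ is within $1/2$ of $e^{2\pi i\nu}$ when $t=t_\nu$ and $|\tau|\le c_0/p$. When $|\tau|\ge c_0/p$, the modulus $|w|$ is bounded away from $1$.

Thus $|1+w|\ge c(1+|w|)$ if $|\tau|\ge c_0/p$, and also if $t=t_\nu$ with $\nu$ an integer or $0\le\nu\le1/4$. At all these points

$$|D|\ge cD_*,\qquad |D-(1+w)|<|1+w|. \tag{4}$$

For (a), take $j\ge l$, move the contour to $\operatorname{Im}\xi=t_{1/4}$, and use (3) and (4).

For (b), move it to

$$\Gamma:\quad \operatorname{Im}\xi=\max\big(t_\nu,\ 1-|\operatorname{Re}\xi|/\pi\big),\qquad |\operatorname{Re}\xi|\le\pi,$$

on which (4) holds. Modulo $2\pi$, the poles crossed lie in the rectangle $|\tau|<c_0/p$, $0<t<t_\nu$. The function $1+w$ has exactly $\nu$ zeros there, at $\pi+it_{1/2},\dots,\pi+it_{\nu-1/2}$. By (4) and Rouché's theorem, $D$ also has $\nu$ zeros there, counted with multiplicity. The residues therefore form an operator of rank at most $\nu$.

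Divide $\Gamma$ into $O(\log(1+p/\nu))$ arcs, each inside a disc $|\xi-\xi_0|\le h/4$ with $\xi_0\in\Gamma$ and $h=\operatorname{Im}\xi_0$. On the doubled disc we have $\operatorname{Im}\xi\ge h/2$ and $|\operatorname{Re}\xi|\le\pi+t_\nu/2$, so $D_*\le e^{C\nu}$.

On each arc, replace $\Phi_\xi(x)$ by its Taylor polynomial in $\xi-\xi_0$ of degree $C'\nu$, with $C'$ large. Each arc then contributes rank $O(\nu)$. By (3) and Cauchy's estimate, the replacement changes $\Phi_\xi$ by at most $e^{-\nu}e^{-hj/2}$ in $L^2(I_j)$, for $j\ge0$. The block of the resulting error from $I_{-l-1}$ to $I_j$, with $j,l\ge0$, has norm at most

$$Ce^{-\nu}\int_\Gamma e^{-c(j+l)\operatorname{Im}\xi}\,|d\xi|\le\frac{Ce^{-\nu}}{j+l+1}.$$

Hilbert's inequality bounds the whole error by $Ce^{-\nu}$. ∎

**Lemma 3.** *There is an integer $b\asymp p^2$ with the following property. Let $I$ be an interval or half-line with integer endpoints. There is a linear map $\mathcal C_I$ from square integrable splines on $I$, of degree $p-1$ or $p$, to cardinal splines of the same degree supported in $I$. It satisfies $\|\mathcal C_Is\|\le2\|s\|$, and $\mathcal C_Is=s$ at distance at least $b$ from the complement of $I$.*

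*Proof.* We use de Boor's stability theorem [14]: the coefficient of a B-spline in a spline $s$ is at most $C^p$ times the $L^2$ norm of $s$ on the support of that B-spline.

Let $I'$ and $I''$ be the sets of points at distance at least $b$ and $b/2$ from the complement of $I$. Let $s_0$ keep those terms of the B-spline expansion of $s$ that are supported in $I$. Then $s_0=s$ on $I''$ and $\|s_0\|\le C^p\|s\|$. Put $s_1=P(\chi_{I''}s)$, so that $\|s_1\|\le\|s\|$ and $s_0-s_1=P((1-\chi_{I''})s_0)$.

By Lemma 2(a), the norm of $s_0-s_1$ within distance $p+1$ of $I'$ is at most $C^pe^{-cb/p}\|s\|$. The same bound holds for $s_1$ within distance $p+1$ of the complement of $I$.

We obtain $\mathcal C_Is$ by modifying $s_1$. The B-splines meeting $I'$ receive their coefficients in $s_0$, and those not supported in $I$ receive the coefficient zero. The change has norm at most $C^pe^{-cb/p}\|s\|$. This is at most $\|s\|$ when $b$ is a large multiple of $p^2$. ∎

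For a cube $Z$, we write $\mathcal C_Z$ for the tensor product of these maps.

### 2.2. Single level example: one cut in one dimension

Put $\delta=ce^{-L}$ with $c$ small, and $\nu=\lceil2L+C\rceil$ with $C$ large. If $\varepsilon=0$ or $\nu>p/10$, then $\kappa\asymp p$, and the B-spline scheme of [1] already gives the upper bounds that we seek. So assume $\nu\le p/10$.

Consider the self-adjoint operator $T=P\chi_+$ on the cardinal splines of degree $p-1$. Let $\Pi_-,\Pi_0,\Pi_+$ be its spectral projectors for $[0,\delta^2]$, $(\delta^2,1-\delta^2)$ and $[1-\delta^2,1]$. Since $T(1-T)=P\chi_+P\chi_-$, Lemma 2(b) gives $\operatorname{rank}\Pi_0\le C\kappa$. Moreover $\|\chi_+\Pi_-\|\le\delta$.

Let $u$ be a spline of degree $p$ on $\mathbb R$ with $u'\in L^2$. Solve $(1-T)w=\Pi_-u'$ with $w$ in the range of $\Pi_-$. For $f\in C_c^\infty(0,\infty)$, Lemma 1(c) gives

$$|\langle\Pi_-u',f\rangle|=|\langle\chi_+w,\,f-Pf\rangle|\le C\delta\|u'\|\,\|f'\|.$$

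By the Riesz representation theorem, $\Pi_-u'$ has a unique antiderivative $Q_-u$ that is square integrable on $\mathbb R_+$, and $\|Q_-u\|_{H^1(\mathbb R_+)}\le C\delta\|u'\|$. Define $Q_+u$ symmetrically. Then $Q_-$, $Q_+$ and $Q_0=1-Q_--Q_+$ are complementary projectors, and $\operatorname{rank}Q_0\le C\kappa$.

Call $(u(0),\dots,u^{(p-1)}(0))$ the *jet* of $u$. If the jet vanishes, then $\chi_\pm u$ are splines and $Q_\pm u=\chi_\pm u$. The three projectors therefore induce complementary projectors $\pi_-,\pi_0,\pi_+$ on jets. For the same reason, the function

$$E_0u=\chi_+Q_-u+\chi_-Q_+u$$

depends only on the jet of $u$. On each half-line put $Eu=E_0u-\mathcal C_{\mathbb R_\pm}E_0u$. This function is supported in $[-b,b]$ and has the same one-sided jets as $E_0u$. By Lemmas 1(a) and 3, $\|Eu\|_{H^1}\le C\delta\|u'\|$. Here and in Section 2.3, derivatives are taken piecewise.

Since only the jet matters, $Eu$ is defined for any spline $u$ on $I=[-2b,2b]$. We may replace $u$ by $\mathcal C_Iu$, or by the antiderivative of $\mathcal C_Iu'$ that agrees with $u$ at $0$. This gives

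$$\|Eu\|_{H^1}\le C\delta\min\big(\|u\|_{L^2(I)},\ \|u'\|_{L^2(I)}\big). \tag{5}$$

### 2.3. Multilevel example: the structured mesh

Let $n\ge8b$. Cut $[0,n]$ at integers into intervals of lengths between $4b$ and $8b$, their number being a power of two. On each univariate factor of $V$, let $Ju$ be $u$ minus the corrections $Eu$ at all the cuts. By (5),

$$\|Ju-u\|\le C\delta\|u\|,\qquad \|(Ju-u)'\|\le C\delta\|u'\|. \tag{6}$$

In particular, $J$ is injective. At each cut, the left and right jets $j_-,j_+$ of $Ju$ satisfy

$$\pi_+j_-=0,\qquad \pi_-j_+=0,\qquad \pi_0j_-=\pi_0j_+.$$

These are $p$ independent conditions per cut. By counting dimensions, they characterize the range of $J$ among piecewise splines with the given boundary conditions.

This range has a local basis. Keep every B-spline that crosses no cut. At a cut, let $B[j]$ be the combination of the $p$ crossing B-splines that has jet $j$. Take the functions $\chi_-B[j]$, $B[j]$ and $\chi_+B[j]$, with $j$ running through bases of the ranges of $\pi_-$, $\pi_0$ and $\pi_+$, respectively. All supports have length at most $2p$, and only $O(\kappa)$ functions cross each cut.

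Put $\mathbf J=J\otimes\dots\otimes J$. Using the second inequality of (6) in the differentiated variable and the first in the others, we get $\|\nabla(\mathbf Ju-u)\|\le C\delta|u|_1$. Hence the form $a_\sigma(\mathbf Ju,\mathbf Jv)$ has relative error at most $C\delta\sqrt\rho\le\varepsilon$.

As the basis of $V$, take the preimages under $\mathbf J$ of the tensor products of the local functions. Let $G$ join two of them when their images have overlapping supports. This is a scheme.

For the ordering, bisect recursively in all directions, first along cuts and then along mesh planes, down to clusters of side about $p$. Eliminate each local function in the smallest cluster that contains its support. There are $O(N/\ell^d)$ clusters of side about $\ell$.

The leaves have fronts of size $O(p^d)$. In any other cluster, a function in the front crosses a face or a bisecting plane. The front therefore has size $O(\kappa\ell^{d-1})$ when the bisecting planes are cuts. At the remaining levels, where $\ell=O(p^2)$, it has size $O(p\ell^{d-1})$.

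## 3. Computational complexity and memory usage

We now turn to an arbitrary scheme. The building block is a lower bound on the number of unknowns that must be removed to break $G$ into small pieces. We prove this bound first and then apply it at every level.

### 3.1. Size of the separators

**Proposition 4.** *There are absolute constants $\varepsilon_0,\gamma>0$ with the following property. Consider a scheme with $\varepsilon\le\varepsilon_0$ and $p\ge p_0$, and an integer $\ell$ with $8b\le\ell\le n$. If deleting $k$ vertices from $G$ leaves components of at most $\gamma\ell^d$ vertices each, then $k\ge c\kappa n^d/\ell$.*

The proof first shows that the components occupy regions of space. It then extends their functions to complex points, and finds many points near the interfaces at which all of them are small. A fixed fraction of these points must be paid for by deleted vertices.

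*Proof.* We choose a small $\gamma$, then a small $\theta$, then $\varepsilon_0=e^{-L_0}$ with $L_0$ a large integer, and finally $p_0$. The constants $c,C$ within the proof do not depend on these choices.

Let $A_1,A_2,\dots$ be the spans of the components. Their sum $W$ has codimension $k$ in $V$. Divide the components into any two groups, with spans $A$ and $B$.

For $u\in A$ and $v\in B$, the quadratic form of $\tilde K_\sigma$ takes the same value at $u+v$ and $u-v$. Thus (1) gives

$$2|a_\sigma(u,v)|\le\varepsilon\big(a_\sigma(u,u)+a_\sigma(v,v)\big).$$

Let $Y\subset\Omega$ be measurable, and let $Y_\pm$ be the parts of $Y$ where $\pm\nabla u\cdot\nabla v>0$. Using $\sigma=1$ and $\sigma=1+(\rho-1)\chi_{Y_\pm}$, we obtain

$$\int_Y|\nabla u\cdot\nabla v|\le\varepsilon_0\int_Y\big(|\nabla u|^2+|\nabla v|^2\big)+4e^{-L}\big(|u|_1^2+|v|_1^2\big). \tag{7}$$

This is all that we use from (1), and it stays true when $L$ is decreased. Replacing $L$ by $\lfloor\min(L,\theta^4p)\rfloor$ changes $\kappa$ by a factor bounded in terms of $\theta$. We may therefore assume that $L$ is an integer with $L_0\le L\le\theta^4p$. For small $\theta$ this gives

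$$L\le\kappa\le\theta p,\qquad \log(\theta p/\kappa)\ge\tfrac12\log(1+p/L). \tag{8}$$

We may also assume $k\le\gamma\kappa n^d/\ell$. With $Y=\Omega$, (7) gives

$$\int_\Omega|\nabla u\cdot\nabla v|\le5\varepsilon_0\big(|u|_1^2+|v|_1^2\big),\qquad |u|_1^2+|v|_1^2\le2|u+v|_1^2. \tag{9}$$

**Step 1. Most points belong to a component.** Let $\Omega'=[b,n-b]^d$. Apply Lemma 1(a) and Sobolev's inequality to $\mathcal C_\Omega\partial_iu$. Summing over the elements $e$ of $\Omega'$, we get

$$\sum_{e\subset\Omega'}\max_e\big(|\nabla u|^2+|D^2u|^2+|D^3u|^2\big)\le C|u|_1^2,\qquad u\in V. \tag{10}$$

For $x\in\Omega'$ put $\mathcal D_xu=(\nabla u(x),D^2u(x))$. On $V$, with the norm $|\cdot|_1$, this map has a right inverse of norm at most $C$. Indeed, any gradient and symmetric Hessian at $x$ are attained by a function $g$ with spectrum in $[-1,1]^d$ and comparable norm. By Lemma 1(b), $\mathcal C_\Omega\mathcal Sg\in V$ attains them with relative error $Ce^{-cp}<1/2$.

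Let $W^\perp$ be the complement of $W$ with respect to $a_1$. Call an element of $\Omega'$ *bad* if, at one of its points, the norm of $\mathcal D_x$ on $W^\perp$ exceeds a small absolute constant. Summing (10) over an orthonormal basis of $W^\perp$ shows that at most $Ck$ elements are bad. Points of the other elements of $\Omega'$ are *good*. At a good point, projecting the right inverse onto $W$ shows that $\mathcal D_x|_W$ also has a right inverse of norm at most $C$.

For a subspace $U\subset V$, define the closed set

$$X(U)=\{x\in\Omega':\ \text{every } g\in\mathbb R^d\text{ equals }\nabla u(x)\text{ for some }u\in U\text{ with }|u|_1\le C_1|g|\}.$$

We claim that, for a suitable absolute $C_1$, each good point lies in some $X(A_j)$.

Write $o(1)$ for quantities that tend to zero with $\varepsilon_0$, uniformly in all other data. Let $u\in A$ and $v\in B$ have bounded norms. By (9) and (10), $\nabla u\cdot\nabla v$ is $o(1)$ in $L^1$ and bounded in $C^2$ on each element of $\Omega'$. By the Arzelà–Ascoli theorem, it is $o(1)$ in $C^1$ there.

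Fix a good point $x$, and bounded $f_1,\dots,f_d\in W$ whose gradients at $x$ are the coordinate vectors. Split $f_i=u_i+v_i$ along $A\oplus B$. The parts are bounded by (9). Let $\Theta_A$ and $\Theta_B$ be the matrices with columns $\nabla u_i(x)$ and $\nabla v_i(x)$, so that $\Theta_A+\Theta_B=\mathrm{Id}$.

Given a symmetric matrix $H$ of norm one, choose bounded $u\in A$ and $v\in B$ with $\mathcal D_x(u+v)=(0,H)$. At $x$ we have

$$\Theta_B^T\nabla u=o(1),\qquad \Theta_A^T\nabla v=o(1),\qquad \nabla v=-\nabla u.$$

Hence $\nabla u$ and $\nabla v$ are $o(1)$ at $x$. Differentiating $\nabla u\cdot\nabla v_i$ and $\nabla u_i\cdot\nabla v$ now gives $D^2u\,\Theta_B=o(1)$ and $D^2v\,\Theta_A=o(1)$. Therefore

$$\Theta_A^TH\Theta_B=\Theta_A^T(D^2u\,\Theta_B)+(D^2v\,\Theta_A)^T\Theta_B=o(1).$$

A symmetric orthogonal $H$ can carry any unit vector to any other, so $\|\Theta_A\|\,\|\Theta_B\|=o(1)$. Thus, for every grouping, $\Theta_A$ is close either to $0$ or to $\mathrm{Id}$.

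Move the components into $A$ one at a time. The matrix $\Theta_A$ is additive over components and goes from $0$ to $\mathrm{Id}$. So some single $\Theta_{A_j}$ is within $1/2$ of $\mathrm{Id}$, which proves the claim.

For an orthonormal basis $(u_i)$ of $A_j$, we have $\sum_i|\nabla u_i|^2\ge C_1^{-2}$ on $X(A_j)$. Integration gives

$$|X(A_j)|\le C\dim A_j\le C\gamma\ell^d. \tag{11}$$

**Step 2. Each group is exponentially small on the region of the other.** We claim that

$$\|\nabla u\|_{L^2(X(B))}\le Ce^{-L/(d+2)}|u|_1,\qquad u\in A, \tag{12}$$

and likewise with $A$ and $B$ exchanged.

In each element $e\subset\Omega'$ that meets $X(B)$, choose $x_e$ maximizing $|\nabla u|$ on $e\cap X(B)$. Put $t_e=|\nabla u(x_e)|$, $t^2=\sum_e t_e^2$ and $M_e=\max_e|D^2u|$. By (10), both $t^2$ and $\sum_e M_e^2$ are at most $C|u|_1^2$.

Choose $v_e\in B$ with $\nabla v_e(x_e)=\nabla u(x_e)$ and $|v_e|_1\le C_1t_e$. Let $v=\sum_e\pm v_e$ with independent random signs. Then $\mathbb E|v|_1^2\le Ct^2$. By Jensen's inequality, $\mathbb E|\nabla u\cdot\nabla v|\ge|\nabla u\cdot\nabla v_e|$ pointwise, for each $e$.

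Let $Y_e\subset e$ be a cube of side $h=e^{-L/(d+2)}$ containing $x_e$. By (10), on $Y_e$ we have

$$\nabla u\cdot\nabla v_e\ge\tfrac12t_e^2-Ch^2M_e^2,\qquad |\nabla u|^2\le2t_e^2+Ch^2M_e^2.$$

For $Y=\bigcup_e Y_e$, (10) also gives $\int_Y|\nabla v|^2\le Ch^d|v|_1^2$. Take expectations in (7) and divide by $h^d$:

$$\tfrac12t^2\le C\varepsilon_0t^2+C\big(h^2+h^{-d}e^{-L}\big)|u|_1^2.$$

For small $\varepsilon_0$ this gives $t\le Ch|u|_1$, which implies (12).

**Step 3. Choice of the groups.** Take $R=\lfloor n/\ell\rfloor^d$ disjoint cubical *blocks* of elements, each of side $\ell$. In each block choose a cube of elements, its *core*, at distance at least $b$ from the boundary of the block. Its side is to be a multiple of $L$ and at least $\ell/2$.

At least half of the cores contain at most $C\gamma\kappa\ell^{d-1}$ bad elements. Since $\kappa\le\ell$, these elements fill a fraction $O(\gamma)$ of such a core.

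Assign each good point to the first $j$ for which it lies in $X(A_j)$. Put each component into $A$ or $B$ by an independent fair coin. By (11), in a core of the kind just described, the fraction of the good volume assigned to $A$ has mean $1/2$ and variance $O(\gamma)$.

By Chebyshev's inequality, we can fix the groups so that both $X(A)$ and $X(B)$ have density at least $1/8$ in at least $R/4$ of these cores. Every good point lies in $X(A)\cup X(B)$.

**Step 4. Boxes that meet both regions.** Fix one of the cores from Step 3. Draw two independent uniform points in it, and pass from the first to the second by changing one coordinate at a time. With probability at least $1/64-O(\gamma)$, the first point is in $X(A)$, the last is in $X(B)$, and the intermediate points are good. In that event, some step leads from $X(A)$ to $X(B)$.

Let $g_A$ and $g_B$ be the fractions of a coordinate line of the core that lie in $X(A)$ and $X(B)$. We have shown that, in some direction, $g_Ag_B$ has mean at least $c$. Keeping a fraction $1/d$ of the cores, we may assume that this direction is always $x_1$.

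Divide each retained core into tubes parallel to $x_1$, with cross-sections of side $L$. In at least $c(\ell/L)^{d-1}$ tubes, both sets have density at least $c$. At most $C\gamma(\ell/L)^{d-1}$ tubes contain more than $\kappa L^{d-1}/2$ bad elements. We discard these. For small $\gamma$, at least $c(\ell/L)^{d-1}$ of the former tubes remain.

Let $\kappa\le y\le p$, and slide a box of length $y$ along a remaining tube. By averaging, $X(A)$ has density at least $c$ in some position, and so does $X(B)$. In every position at least half of the box is good, so one of the two sets has density at least $1/4$.

The interval of positions is thus covered by two nonempty closed sets, which must meet. Hence the tube contains a *mixed box* of length $y$, in which both $X(A)$ and $X(B)$ have density at least $c$.

**Step 5. A family of complex points.** Let $\mathcal H$ be the Hardy space of functions in $L^2(\mathbb R^d)$ with spectrum in $[0,\infty)^d$. For $z$ with all $\operatorname{Im}z_i>0$, put

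$$\lambda_z(F)=\Big(\prod_i\operatorname{Im}z_i\Big)^{1/2}F(z),$$

and let $\omega_z$ be the product Poisson measure on $\mathbb R^d$.

Put $m=\lceil\theta L\rceil$, and consider the heights $y_j=\kappa e^{j/m}\le\theta p$, for $j\ge0$. For each remaining tube and each height, let $x_1$ be the first coordinate of the centre of a mixed box of length $y_j$. Take the points

$$z=(x_1+iy_j,\ x_2+iL,\dots,x_d+iL),$$

where $(x_2,\dots,x_d)$ runs through the points of $(L/m)\mathbb Z^{d-1}$ in the half-open cross-section of the tube. By (8), the total number $M$ of points satisfies

$$M\ge cR\,(\ell/L)^{d-1}m^{d}\log(\theta p/\kappa)\ge c\,\theta^d\kappa n^d/\ell. \tag{13}$$

On the mixed box, the density of $\omega_z$ is at least $c/(y_jL^{d-1})$. So the sets $X(A)$, $X(B)$ and the core of $z$ all have $\omega_z$-measure at least $c$.

For each point $z$ there is an $F_z\in\mathcal H$ with

$$\lambda_z(F_z)=1,\qquad \lambda_{z'}(F_z)=0\ \text{ for the other points $z'$ of the same core},\qquad \|F_z\|\le e^{Cm}. \tag{14}$$

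To construct it, put $\beta_a(\zeta)=(\zeta-a)/(\zeta-\bar a)$. For a point $a$ of a finite subset of the upper half-plane, the function

$$\frac{2i\sqrt{\operatorname{Im}a}}{\zeta-\bar a}\prod_{a'\ne a}\frac{\beta_{a'}(\zeta)}{\beta_{a'}(a)}$$

solves the one-variable problem and has norm $2\sqrt\pi\prod_{a'\ne a}|\beta_{a'}(a)|^{-1}$.

In the first variable, use the points of the core that share the other coordinates of $z$. Two of them whose height indices differ by $l$ satisfy $|\beta_{a'}(a)|\ge\tanh(l/2m)$. In each other variable, use the grid at height $L$. Two points $l$ steps apart satisfy $|\beta_{a'}(a)|=(1+4m^2/l^2)^{-1/2}$.

In both cases, comparison with an integral gives $\sum_{a'\ne a}-\log|\beta_{a'}(a)|\le Cm$. The product of the $d$ one-variable functions satisfies (14).

**Step 6. The space $W$ is small at these points.** From now on all spaces are complexified. A function $F\in\mathcal H$ with compact spectrum is bounded and analytic in the product of the upper half-planes. Jensen's inequality for such functions [13], applied in each variable, gives $\log|F(z)|\le\int\log|F|\,d\omega_z$. By concavity of the logarithm, for every $t\ge1$ and every measurable $Y$,

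$$t^{2\omega_z(Y)}|\lambda_z(F)|^2\le\Big(\prod_i\operatorname{Im}z_i\Big)\int t^{2\chi_Y}|F|^2\,d\omega_z\le t^2\|F\|_{L^2(Y)}^2+\|F\|^2.$$

Taking $t=e^{cL}$, we obtain

$$\|F\|\le C,\quad \|F\|_{L^2(Y)}\le Ce^{-cL},\quad \omega_z(Y)\ge c\quad\Longrightarrow\quad|\lambda_z(F)|\le Ce^{-c^2L}. \tag{15}$$

Put $\eta=L/p$, and write $\Sigma x=x_1+\dots+x_d$. For $u\in V$ define

$$\mathcal Uu=e^{i(\pi+\eta)\Sigma x}(\mathcal C_\Omega\partial_1u)_\eta\in\mathcal H.$$

Its norm is at most $C|u|_1$. By Lemma 1(a), it differs from $e^{i(\pi+\eta)\Sigma x}\partial_1u$ by at most $Ce^{-cL}|u|_1$ in $L^2(\Omega')$. Apply (12) and (15) to $A$ and $B$ separately, and combine the results by (9). At each of the $M$ points,

$$|\lambda_z(\mathcal Uu)|\le Ce^{-cL}|u|_1,\qquad u\in W. \tag{16}$$

**Step 7. Counting dimensions.** Let $\mathbf H$ be the orthogonal sum of copies of $\mathcal H$, one for each retained core $Q$. The functional $\lambda_z$ acts on the summand of its own core.

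Given $\mathbf F=(F_Q)\in\mathbf H$, let $F_Q^0$ be the part of $F_Q$ with spectrum in $[0,1]^d$. Define $g_Q\in L^2$ by

$$\partial_1g_Q=e^{-i(\pi-\eta)\Sigma x}F_Q^0.$$

Its spectrum lies in $[-\pi+\eta,-1]^d$, so $\|g_Q\|\le\|F_Q\|$. With $Z(Q)$ the block of $Q$, put

$$\mathcal T\mathbf F=\sum_Q\mathcal C_{Z(Q)}\mathcal Sg_Q\in V.$$

The terms have disjoint supports, so $|\mathcal T\mathbf F|_1\le C\|\mathbf F\|$.

The function $\mathcal U\mathcal T\mathbf F-e^{2i\eta\Sigma x}F_Q^0$ lies in $\mathcal H$, has compact spectrum, and has norm at most $C\|\mathbf F\|$. By Lemma 1, its norm on $Q$ is at most $Ce^{-cL}\|\mathbf F\|$. Hence (15) applies to it with $Y=Q$.

The subspace $\mathbf H_0=\{\mathbf F:\mathcal T\mathbf F\in W\}$ has codimension at most $k$. For $\mathbf F\in\mathbf H_0$ and a point $z$ of the core $Q$, (15) and (16) give

$$e^{-2\eta\sum_i\operatorname{Im}z_i}\,|\lambda_z(F_Q^0)|\le Ce^{-cL}\|\mathbf F\|.$$

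All heights lie between $L$ and $\theta p$. Thus $2\eta\sum_i\operatorname{Im}z_i\le2d\theta L$. Also, the Cauchy–Schwarz inequality in the Fourier integral gives $|\lambda_z(F_Q-F_Q^0)|\le Ce^{-L}\|F_Q\|$. Therefore each $\lambda_z$ has norm at most $Ce^{(2d\theta-c)L}$ on $\mathbf H_0$.

Let $\Lambda:\mathbf H\to\mathbb C^M$ collect the functionals $\lambda_z$. Let $\Psi:\mathbb C^M\to\mathbf H$ have the columns $F_z$, each in the summand of its core. By (14), $\Lambda\Psi=\mathrm{Id}$.

Let $\Pi$ be the orthogonal projector onto $\mathbf H_0$. Then $\Lambda\Pi\Psi$ is the identity on a subspace of dimension at least $M-k$, so its trace norm is at least $M-k$. Bounding the trace norm by the product of two Hilbert–Schmidt norms gives

$$M-k\le\|\Lambda\Pi\|_{HS}\|\Psi\|_{HS}\le CMe^{(C\theta-c)L}.$$

For small $\theta$ and then large $L_0$, the right side is at most $M/2$. Thus $k\ge M/2$, and (13) completes the proof. ∎

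### 3.2. Cost of the multi-frontal solver

We now convert Proposition 4 into a bound on the column counts. Fix an integer $8b\le\ell\le n$ and a threshold $t$, and delete the vertices with $\mu_j>t$. The filled graph induced on the remaining vertices is eliminated in the same order with no further fill, and its columns have at most $t$ entries.

In its elimination forest, every neighbour of a subtree that lies outside it belongs to the column of the root of that subtree [15]. Choose a lowest vertex whose subtree has more than $\gamma\ell^d$ vertices. Delete the vertices of its column, set the subtree aside, and repeat on the rest of the forest.

There are at most $N/(\gamma\ell^d)$ repetitions. At the end, every component has at most $\gamma\ell^d$ vertices. Proposition 4 therefore gives

$$\#\{j:\mu_j>t\}+\frac{tN}{\gamma\ell^d}\ge\frac{c\kappa N}{\ell}.$$

Taking $t=c_1\kappa\ell^{d-1}$ with a small absolute $c_1$, we obtain

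$$\#\{j:\mu_j>c_1\kappa\ell^{d-1}\}\ge c\kappa N/\ell,\qquad 8b\le\ell\le n. \tag{17}$$

Table 1 compares (17) with the two constructions.

*Table 1. Columns of the factor at the level with clusters of side $\ell>8b$.*

| Scheme | Number of columns | Entries per column |
|---|---|---|
| B-spline basis [1] | $O(pN/\ell)$ | $O(p\ell^{d-1})$ |
| Section 2.3 | $O(\kappa N/\ell)$ | $O(\kappa\ell^{d-1})$ |
| Every scheme, by (17) | $\Omega(\kappa N/\ell)$ | $\Omega(\kappa\ell^{d-1})$ |

Assume from now on that $n\ge p^5$, so that $n\ge8b$ and $\log(n/8b)\ge c\log N$. With $\ell=n$, (17) gives

$$\text{FLOPS}\ge c\kappa^3n^{3(d-1)},\qquad \text{Memory}\ge c\kappa^2n^{2(d-1)}.$$

In 2D we use all the levels:

$$\text{Memory}=\int_0^\infty\#\{j:\mu_j>t\}\,dt\ge\sum_{\ell=8b}^{n}c_1\kappa\cdot\frac{c\kappa N}{\ell}\ge c\kappa^2N\log N.$$

For the scheme of Section 2.3, the front sizes give

$$\sum_j\mu_j^{\,q-1}\le C\sum_{\ell\le n}\frac N{\ell^d}(\kappa\ell^{d-1})^q+C\sum_{\ell\le Cp^2}\frac N{\ell^d}(p\ell^{d-1})^q,$$

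where $\ell$ runs over powers of two, $q=3$ gives the FLOPS, and $q=2$ gives the memory.

In 2D the second sum is $O(p^5N)$ for the FLOPS and $O(p^2N\log p)$ for the memory. In 3D it is $O(p^9N)$ and $O(p^4N)$. Since $n\ge p^5$ and $\kappa\ge1$, the first sum dominates in every case except the 2D memory. We have proved the following.

**Theorem 5.** *There are absolute constants $p_0$ and $\varepsilon_0>0$ with the following property. Let $p\ge p_0$, $n\ge p^5$, $0\le\varepsilon\le\varepsilon_0$ and $\rho\ge2$. The least FLOPS and memory over all schemes with tolerance $\varepsilon$ and contrast $\rho$ satisfy the estimates below, with absolute constants. One scheme attains both upper bounds.*

**Estimates for 2D $C^{p-1}$ splines**

$$\text{FLOPS}=\Theta(\kappa^3N^{1.5}),\qquad c\,\kappa^2N\log N\le\text{Memory}\le C\big(\kappa^2N\log N+p^2N\log p\big).$$

**Estimates for 3D $C^{p-1}$ splines**

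$$\text{FLOPS}=\Theta(\kappa^3N^{2}),\qquad \text{Memory}=\Theta(\kappa^2N^{4/3}).$$

The two bounds for the 2D memory agree in order once $\log N\ge p^2\log p$.

## 4. Conclusions

Under the hypotheses of Theorem 5, the factor $p^3$ in the operation counts of [1] can be lowered to $\kappa^3$ and no further. For fixed tolerance and contrast, the cost of continuity is of order $\log^3p$. No choice of basis, pattern and ordering makes it bounded, as it is for $C^0$ spaces. The Galerkin solution can still be computed to any accuracy, since by (1) each step of iterative refinement multiplies the error in the energy norm by at most $\varepsilon/(1-\varepsilon)$.

The original factor $p^3$ is optimal precisely when $\log(\rho/\varepsilon)$ is at least of order $p$. This includes exact factorization, and tolerances tied to a discretization error of order $n^{-p}$. It also includes a fixed tolerance when the contrast is exponentially large in $p$.

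The results are asymptotic. We have not estimated $p_0$, $\varepsilon_0$ or the other constants, and we make no claim about running times at moderate degree. The lower bound concerns classical elimination on a pattern chosen independently of the coefficient. It does not cover methods that enlarge the space as in [3], solvers that compress fronts after seeing the coefficient, fast matrix multiplication, or general iterative methods.

## References

[1] N. Collier, D. Pardo, M. Paszynski, V. M. Calo, Computational complexity and memory usage for multi-frontal direct solvers in structured mesh finite elements, arXiv:1204.1718 (2012).

[2] N. Collier, D. Pardo, L. Dalcin, M. Paszynski, V. M. Calo, The cost of continuity: a study of the performance of isogeometric finite elements using direct solvers, Comput. Methods Appl. Mech. Engrg. 213–216 (2012) 353–361.

[3] D. Garcia, D. Pardo, L. Dalcin, M. Paszyński, N. Collier, V. M. Calo, The value of continuity: refined isogeometric analysis and fast direct solvers, Comput. Methods Appl. Mech. Engrg. 316 (2017) 586–605.

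[4] A. George, Nested dissection of a regular finite element mesh, SIAM J. Numer. Anal. 10 (1973) 345–363.

[5] A. J. Hoffman, M. S. Martin, D. J. Rose, Complexity bounds for regular finite difference and finite element grids, SIAM J. Numer. Anal. 10 (1973) 364–369.

[6] R. J. Lipton, D. J. Rose, R. E. Tarjan, Generalized nested dissection, SIAM J. Numer. Anal. 16 (1979) 346–358.

[7] J. M. Carnicer, J. M. Peña, Least supported bases and local linear independence, Numer. Math. 67 (1994) 289–301.

[8] I. J. Schoenberg, Cardinal Spline Interpolation, SIAM, 1973.

[9] H. J. Landau, H. Widom, Eigenvalue distribution of time and frequency limiting, J. Math. Anal. Appl. 77 (1980) 469–481.

[10] A. Kulikov, M. Dam Larsen, Sharp estimates for eigenvalues of localization operators with applications to area laws, arXiv:2603.23832 (2026).

[11] A. Azimifard, Scale-free Hankel factorization and explicit one-dimensional plunge bounds for time-frequency localization operators, arXiv:2607.23016 (2026).

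[12] A. Kulikov, Sharp estimates for eigenvalues of localization operators before the plunge region, arXiv:2603.07407 (2026).

[13] J. B. Garnett, Bounded Analytic Functions, Academic Press, 1981.

[14] C. de Boor, Splines as linear combinations of B-splines. A survey, in: Approximation Theory II, Academic Press, 1976, pp. 1–47.

[15] J. W. H. Liu, The role of elimination trees in sparse factorization, SIAM J. Matrix Anal. Appl. 11 (1990) 134–172.
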